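\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand\ii{\mathrm{i}}

\begin{document}
\begin{center}\bfseries\Large
The Sharp Constant in an LMI Test for Periodic Modes
of PWM DC-DC Buck Converters
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
{\em Churilov gave a linear matrix inequality (LMI) which ensures that a
buck converter with latched pulse width modulation has a mode with the
switching period. We find the best constant in this test. For loops of
relative degree at least two it is twice the known one. If it is increased
by any amount, the test accepts a converter that has no periodic solution
of any period, for a set of references of positive Lebesgue measure. This
converter may have any RLC power stage and any positive DC loop gain, and
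its averaged model is globally stable. Its compensator is stable and
linear, but of high order.}
\end{abstract}

\section{Introduction}

A DC-DC buck converter lowers a voltage by chopping it with a switch and
filtering the result. Under pulse width modulation (PWM) the switch closes
at each clock instant and opens when a control signal meets a sawtooth
ramp. Normal operation corresponds to a solution with the clock period $T$.

Much is known about the local and global stability of such a solution
\cite{Fan12,GC98}, and about the subharmonic, quasi-periodic and chaotic
regimes that appear when stability is lost \cite{ZM03}. Its existence is a
separate question. In a modulator with a latch the pulse ends at the
\emph{first} crossing of the ramp. The pulse width may then depend
discontinuously on the state, and Brouwer's theorem need not apply.

Sufficient conditions for existence were obtained by Antonova \cite{Ant75}
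and by Gelig and Churilov \cite{GC86,GC98}. Churilov
\cite[Theorem~3.1]{Chu06} expressed such a condition as an LMI, which
describes an invariant ellipsoid on which the pulse width is continuous.
In the opposite direction, nonperiodic dynamics of a pulse width system
was studied by Kipnis \cite{Kip92}. The standard examples of discontinuous
maps without periodic orbits are the contracted rotations, which describe
first order sampled relay loops. For a given contraction rate they lack
periodic orbits only on a parameter set of Hausdorff dimension zero
\cite{LN18}.

The purpose of this paper is to determine how far the test of \cite{Chu06}
can be improved. An elementary argument enlarges its constant. The main
work is to show that the new constant is optimal and that, for relative
degree at least two, \emph{all} periodic solutions can disappear
immediately beyond it, on a set of references of positive measure. To our
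knowledge, neither the optimal constant nor a converter with the latter
property was known.

The construction borrows three ideas: simulation of a dynamical system by
a recurrent neural network \cite{FN93,Pin99}, the contraction method for
invariant circles \cite{Lan73}, and Herman's theorem on rotation numbers
\cite{Her77}.

\section{Preliminaries}

\subsection{Power Stage}

We use the continuous conduction model of \cite{Chu06}. The inductor
current $i_L$ and the output voltage $U$ obey
\begin{equation}\label{stage}
L\frac{di_L}{dt}=-U+V_sf,\qquad C_0\frac{dU}{dt}=i_L-\frac UR .
\end{equation}
Here $L$, $C_0$, $R$, $V_s$ are positive, and $f(t)\in\{0,1\}$ is the state
of the switch. The transfer function from $f$ to $U$ is
$W_p(s)=V_s/(LC_0s^2+Ls/R+1)$.

\subsection{Pulse-Width Modulation}

Let $\sigma_1$, $\sigma_*$, $T$ be positive. The modulator turns a signal
$\sigma(t)$ into
\begin{equation}\label{pwm}
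f(t)=\begin{cases}1,& nT\le t<nT+\tau_n,\\
0,& nT+\tau_n\le t<(n+1)T.\end{cases}
\end{equation}
The width $\tau_n$ is the least $\tau\in[0,T]$ for which
$\sigma(nT+\tau)\le\sigma_1+\sigma_*\tau/T$. If there is no such $\tau$,
then $\tau_n=T$.

\subsection{Control Loop}

The closed loop consists of (\ref{pwm}) and
\begin{equation}\label{sys}
\frac{dx}{dt}=Ax+Bf,\qquad \sigma=Cx+\psi ,
\end{equation}
where $A$ is a Hurwitz matrix, $B$ is a column, $C$ is a row and $\psi$ is
a number, which we call the reference. Put
$$
w(t)=Ce^{At}B,\qquad W(s)=C(sI-A)^{-1}B,\qquad K_0=CA^{-1}B=-W(0).
$$
Thus $K_0$ is the DC loop gain, and $K_0>0$ means negative feedback.

In voltage mode control, $\sigma$ is the output of a compensator with
input $V_{ref}-U$ and a stable proper transfer function $W_c$. A shift of
the state brings the equations to the form (\ref{sys}), with $W=-W_cW_p$
and $\psi=W_c(0)V_{ref}$. In this case $CB=0$, that is, the relative
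degree is at least two.

The \emph{averaged model} is (\ref{sys}) with $f$ equal to the point of
$[0,1]$ nearest to $(\sigma-\sigma_1)/\sigma_*$.

\section{Operating Modes}

A $T$-periodic solution is \emph{unsaturated} if its pulse width lies
strictly between $0$ and $T$. The test of \cite{Chu06} consists of the
condition
\begin{equation}\label{ref}
\sigma_1<\psi<\sigma_1+\sigma_*+CA^{-1}B
\end{equation}
and of the following inequalities for a number $\varepsilon>0$ and a
symmetric matrix $P$:
\begin{equation}\label{lmi}
\begin{gathered}
(A+\varepsilon I)P+P(A+\varepsilon I)^\top\preceq
-\frac1{2\varepsilon}BB^\top,\\
P\succ0,\qquad CAPA^\top C^\top<\gamma^2 .
\end{gathered}
\end{equation}
The constant $\gamma$ is always positive. It is proved in \cite{Chu06}
that these conditions yield an unsaturated $T$-periodic solution when
$\gamma$ equals $\gamma_0=\sigma_*/T-\min\{0,CB\}$. Define
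$$
\gamma_*=\frac{2\sigma_*}T-CB .
$$

\begin{theorem}\label{T1}
Let $A$ be Hurwitz, let (\ref{ref}) hold, and let (\ref{lmi}) be feasible
with $\gamma=\gamma_*>0$. Then system (\ref{pwm}), (\ref{sys}) has an
unsaturated $T$-periodic solution.
\end{theorem}

By Lemma~\ref{L1} below, (\ref{lmi}) implies $|CB|<\gamma$. So both tests
require $CB<\sigma_*/T$, and in this range $\gamma_*>\gamma_0$. For
$CB\le0$ the required ramp amplitude is halved. No further gain is
possible at any value of $CB$ in this range.

\begin{proposition}\label{P1}
Let $\beta<\sigma_*/T$ and $\gamma>2\sigma_*/T-\beta$. There is a system
(\ref{pwm}), (\ref{sys}) with Hurwitz $A$ and $CB=\beta$ which satisfies
(\ref{ref}), (\ref{lmi}) and has no $T$-periodic solution.
\end{proposition}

\section{Absence of Periodic Modes}

One might expect a lost $T$-periodic mode to be replaced by subharmonic
ones, at least for almost every reference. Our main result shows that this
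can fail arbitrarily close to the threshold.

\begin{theorem}\label{T2}
Let $T,\sigma_1,\sigma_*,K_0$ be positive and let $\gamma>2\sigma_*/T$.
There exist a Hurwitz matrix $A$ and vectors $B$, $C$ with $CB=0$ and
$CA^{-1}B=K_0$ such that:
\begin{itemize}
\item[(i)] inequalities (\ref{lmi}) are feasible;
\item[(ii)] $\mathrm{Re}\,W(\ii\omega)\le\sigma_*/2$ for all real $\omega$;
\item[(iii)] for every $\psi$ in a subset of the interval (\ref{ref}) of
positive Lebesgue measure, system (\ref{pwm}), (\ref{sys}) has no periodic
solution of any period.
\end{itemize}
The system can be formed from any prescribed power stage (\ref{stage}) and
a suitable stable proper compensator, with $\psi=K_0V_{ref}/V_s$.
\end{theorem}

Statement (iii) covers unstable solutions and equilibria as well. By (ii)
and the circle criterion for the sector $[0,1/\sigma_*]$ (see
\cite{YLG04}), the averaged model of the same converter has a globally
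asymptotically stable equilibrium.

The order of the compensator is finite, but we do not estimate it. The
references in (iii) lie in a short interval near the middle of
(\ref{ref}).

\section{Numerical Example}

The example of \cite{Chu06} has $R=22\,\Omega$, $C_0=47\,\mu$F,
$L=20\,$mH, $T=400\,\mu$s, $V_s=20\,$V, $W_c=1$, $V_{ref}=13.5\,$V and
$\sigma_1=4\,$V. Condition (\ref{ref}) holds for all $\sigma_*>0$. Put
$\omega_0^2=1/(LC_0)$ and $b=1/(2RC_0)$. By Lemma~\ref{L1}, for
$0<\varepsilon<b$ inequalities (\ref{lmi}) are feasible exactly when
$$
\gamma^2>\frac{V_s^2\omega_0^4}{8\varepsilon(b-\varepsilon)}
\left(1+\frac{\varepsilon^2}{\omega_0^2-2b\varepsilon+\varepsilon^2}\right).
$$
For $\varepsilon=235\,\mathrm{s}^{-1}$ the limiting value of $\gamma T$ is
about $12.83\,$V. This reproduces the bound $\sigma_*\ge12.83\,$V of
\cite{Chu06}. Theorem~\ref{T1} lowers it to $\sigma_*\ge6.42\,$V.

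A particular converter may have a periodic mode with a much smaller ramp.
Theorem~\ref{T2} shows that this cannot be deduced from (\ref{ref}) and
the feasibility of (\ref{lmi}) alone, even if the power stage and the DC
gain are known.

\section{Proofs of the Theorems}

We measure time in units of $T$ and $\sigma$ in units of $\sigma_*$. This
multiplies $\gamma$ and $CB$ by $T/\sigma_*$ and divides $K_0$ by
$\sigma_*$. So from now on $T=\sigma_*=1$. Smooth means $C^\infty$.

\medskip\noindent
\textbf{Two Elementary Lemmas.} Introduce the seminorm
$$
\rho_\varepsilon(w)=\left(\frac1{2\varepsilon}\int_0^\infty
e^{2\varepsilon t}w'(t)^2\,dt\right)^{1/2}.
$$
The first lemma is the known ellipsoidal bound for a peak-to-peak gain
\cite{ANP96}.

\begin{lemma}\label{L1}
Inequalities (\ref{lmi}) imply
$|CB|\le\int_0^\infty|w'|\,dt\le\rho_\varepsilon(w)<\gamma$. Conversely,
if $A+\varepsilon I$ is Hurwitz and $\rho_\varepsilon(w)<\gamma$, then
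(\ref{lmi}) has a solution $P$.
\end{lemma}

\noindent\textbf{Proof:}
Write $A_\varepsilon=A+\varepsilon I$. Integrating the derivative of
$e^{A_\varepsilon t}Pe^{A_\varepsilon^\top t}$, we get from (\ref{lmi})
$$
P\succeq P_\varepsilon:=\frac1{2\varepsilon}\int_0^\infty
e^{A_\varepsilon t}BB^\top e^{A_\varepsilon^\top t}\,dt .
$$
Also $CAP_\varepsilon A^\top C^\top=\rho_\varepsilon(w)^2$. The other
inequalities follow from $\int_0^\infty w'\,dt=-CB$ and the
Cauchy--Schwarz inequality. For the converse, add to $P_\varepsilon$ a
small positive multiple of the solution $P_0\succ0$ of
$A_\varepsilon P_0+P_0A_\varepsilon^\top=-I$. \hfill$\square$

\begin{lemma}\label{L2}
Let $\varphi$ be smooth on $[0,\infty)$ and vanish for large $t$, and let
$\Lambda,\mu>0$. There is a finite linear combination $\varphi+\Delta$ of
the functions $e^{-(\Lambda+j)t}$, $j=0,1,\dots$, such that
$\Delta(0)=\Delta'(0)=0$ and $|\Delta^{(r)}(t)|\le\mu e^{-\Lambda t}$ for
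$0\le r\le5$, $t\ge0$.
\end{lemma}

\noindent\textbf{Proof:}
The product $e^{\Lambda t}\varphi(t)$ is a smooth function of
$e^{-t}\in[0,1]$. Approximate it in $C^5[0,1]$ by a polynomial with the
same value and derivative at $1$. \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem~\ref{T1}:}
Put
$$
\bar w(t)=\sum_{j\ge0}w(t+j),\qquad
\Psi(\tau)=\tau-\int_0^\tau\bar w(t)\,dt .
$$
Let $f_\tau$ be the $1$-periodic pulse train of width $\tau$. The periodic
response of (\ref{sys}) to it is
$\sigma^\tau(t)=\psi+\int_0^\infty w(s)f_\tau(t-s)\,ds$. The switching
equation $\sigma^\tau(\tau)=\sigma_1+\tau$ reads
$\Psi(\tau)=\psi-\sigma_1$. Since $\Psi(0)=0$ and $\Psi(1)=1+CA^{-1}B$,
condition (\ref{ref}) gives a root $\tau\in(0,1)$. For $0<t<\tau$,
\begin{equation}\label{slope}
\frac{d\sigma^\tau}{dt}=CB+\int_0^\infty w'(s)f_\tau(t-s)\,ds .
\end{equation}
As $0\le f_\tau\le1$, the integral is at most
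$\int\max\{w',0\}=\frac12(\int|w'|-CB)$. By Lemma~\ref{L1}, the slope
(\ref{slope}) is less than $\frac12(\gamma_*+CB)=1$. So $\sigma^\tau$ lies
above the ramp on $[0,\tau)$, and the modulator reproduces $f_\tau$.
\hfill$\square$

\medskip\noindent
\textbf{Proof of Proposition~\ref{P1}:}
Consider the function which equals $\beta$ at $0$ and has derivative
$(2-\beta)e^{-t}$ for $t<\ln(2-\beta)$ and $-(2-\beta)e^{-t}$ afterwards.
It has maximum $1$, tends to zero, and has $\rho_{1/2}=2-\beta<\gamma$.
Round off its corner, cut off its tail, and compress time. The last
operation preserves $\rho_\varepsilon$ if $\varepsilon$ is rescaled. We
obtain a smooth $w_0$ supported in $[0,1)$, a point $d\in(0,1)$ and an
$\varepsilon>0$ with
$$
w_0(0)=\beta,\qquad \max w_0=w_0(d)=1,\qquad\rho_\varepsilon(w_0)<\gamma .
$$
Take a smooth compactly supported $w_1$ with $w_1(0)=0$, $\bar w_1>0$ on
$[0,1]$ and $\bar w_1(1)>\bar w_1(d)$. For small $\nu>0$, the function
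$w=w_0-\nu w_1$ satisfies
$$
\rho_\varepsilon(w)<\gamma,\qquad \max_{[0,1]}\bar w<1,\qquad
\bar w(d)-\bar w(1)>1 .
$$
By Lemma~\ref{L2} with $\Lambda>\varepsilon$, these strict inequalities
also hold for some $w=Ce^{At}B$ with $CB=\beta$ and $A+\varepsilon I$
Hurwitz. Then (\ref{lmi}) is feasible and $\Psi$ increases strictly.

Put $\psi=\sigma_1+\Psi(d)$. Then (\ref{ref}) holds, which excludes the
widths $0$ and $1$. The only remaining candidate is $\tau=d$. By
(\ref{slope}), the left derivative of $\sigma^d$ at $d$ is
$\bar w(d)-\bar w(1)>1$. So $\sigma^d$ is below the ramp just before $d$,
contrary to the modulation law. \hfill$\square$

\medskip\noindent
\textbf{Recurrences Without Periodic Solutions.}
Let $\mathbb T=\mathbb R/\mathbb Z$ and $J=[-\frac14,\frac14]$. We use the
following theorem of Herman \cite{Her77}.

\emph{Let $u\mapsto\Pi_u$, $u\in J$, be a $C^1$ path of lifts of
orientation preserving $C^3$ diffeomorphisms of $\mathbb T$. If the
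rotation numbers at the two ends of $J$ differ, then the rotation number
is irrational on a set of $u$ of positive Lebesgue measure.}

All coordinate spaces below carry the maximum norm. For a map $F$, let
$\|F\|$ be the largest of the suprema of $|F|$ and of the operator norms
of $DF,\dots,D^5F$. Put $X=\mathbb T\times[-\frac18,\frac18]^p$.

\begin{lemma}\label{L3}
There is $\mu_0>0$, independent of $p$, with the following property. Let
the maps $Q_j:X^{j+1}\times J\to\mathbb R^{1+p}$ satisfy
$\|Q_j\|\le\mu_02^{-j}$, $j\ge1$. Then, for a set of $u\in J$ of positive
measure, no periodic sequence $\xi_i=(\theta_i,y_i)\in X$ satisfies
\begin{equation}\label{circ}
(\theta_i-\theta_{i-1}-u,\;y_i)=\sum_{j\ge1}Q_j(\xi_i,\dots,\xi_{i-j},u),
\qquad i\in\mathbb Z ,
\end{equation}
where the first component is read modulo $1$.
\end{lemma}

\noindent\textbf{Proof:}
The letter $c$ denotes absolute constants. For a map
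$q=(q_1,q_2):\mathbb T\times J\to\mathbb R\times\mathbb R^p$ with
$\|q\|\le0.01$, define
$$
\Pi_u(\theta)=\theta-u-q_1(\theta,u),\qquad
\xi^j(\theta,u)=\bigl(\Pi_u^j(\theta),\,q_2(\Pi_u^j(\theta),u)\bigr),
$$
$$
\mathcal Tq=\sum_{j\ge1}Q_j(\xi^0,\dots,\xi^j,u).
$$
In the norm $\max\{|\theta|,100|u|\}$, the derivative of the map
$(\theta,u)\mapsto(\Pi_u(\theta),u)$ is bounded by $1.03$. The chain rule
and induction on $r$ give $|D^r\xi^j|\le c\,(1.03)^{rj}$ for $1\le r\le5$.
Since $1.03^5<2$, we obtain $\|\mathcal Tq\|\le c\mu_0$.

If $q$ is changed by at most $\nu$ in the uniform norm, then $\xi^j$
changes by at most $(j+1)(1.01)^j\nu$, and $\mathcal Tq$ by at most
$c\mu_0\nu$. Hence, for small $\mu_0$, the operator $\mathcal T$ preserves
the ball $\|q\|\le0.01$ and contracts it in the uniform norm. Its iterates
converge uniformly, and in $C^4$ by the Arzel\`a--Ascoli theorem. Their
limit $q$ is a fixed point.

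Let $\xi_i$ be a periodic solution of (\ref{circ}). Let $\nu$ be the
largest distance between the right-hand side of (\ref{circ}) and
$q(\theta_i,u)$. Then $|\theta_{i-1}-\Pi_u(\theta_i)|\le\nu$ for all $i$,
and so
$$
|\xi_{i-j}-\xi^j(\theta_i,u)|\le(j+1)(1.01)^j\nu .
$$
Comparison of (\ref{circ}) with $q=\mathcal Tq$ gives $\nu\le c\mu_0\nu$,
whence $\nu=0$. So $\theta_0$ is a periodic point of $\Pi_u$, and the
rotation number of $\Pi_u$ is rational. But this number differs from $-u$
by at most $0.01$ for every $u\in J$, so Herman's theorem applies.
\hfill$\square$

\medskip
The next lemma gives a recurrence of the kind that a modulator can carry
out. Its condition (\ref{latch}) will come from the latch.

\begin{lemma}\label{L4}
There exist $N\ge5$, $\mu_1>0$, numbers $a_{kj}$ and smooth functions
$p_k$ on $[-1,1]$, $1\le k,j\le N-1$, with
$$
p_{N-1}(\tfrac14)=\tfrac14,\qquad \pm p_k(\pm1)>2M+2,\qquad
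M:=6N\max|a_{kj}|,
$$
for which the following holds. Let the maps
$S_j:[-1,1]^{N(j+1)}\times J\to\mathbb R^N$ satisfy
$\|S_j\|\le\mu_12^{-j}$, $j\ge1$. For a sequence $z_n\in[-1,1]$,
$n\in\mathbb Z$, define blocks $Z_i=(z_{iN},\dots,z_{iN+N-1})$ and errors
\begin{equation}\label{err}
(e_{iN},\dots,e_{iN+N-1})=\sum_{j\ge1}S_j(Z_i,\dots,Z_{i-j},u).
\end{equation}
Then, for a set of $u\in J$ of positive measure, no periodic sequence
$z_n$ satisfies the conditions
\begin{align}
z_n&=u+e_n &&\text{if } n\equiv0,\label{rec0}\\
p_k(z_n)&=\sum_{j=1}^{N-1}a_{kj}z_{n-j}+e_n
&&\text{if } n\equiv k,\ 1\le k\le N-1,\label{reck}\\
p_{N-1}(z_n)&\ge\tfrac18
&&\text{if } n\equiv N-1 \text{ and } z_n>\tfrac14,\label{latch}
\end{align}
where congruences are modulo $N$.
\end{lemma}

\noindent\textbf{Proof:}
\emph{Choice of the coefficients.} Regard $\zeta\in[-1,1]^2$ as a complex
number. Fix a smooth map $F=(F_1,F_2)$ of $(\zeta,b,u)\in[-1,1]^4$ into
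$\mathbb C\times\mathbb R$ such that $|F_1|\le\frac12$, $F=(\frac12,0)$
for $b\ge\frac34$, and, for $b\le\frac12$,
$$
F_1=\frac{e^{2\pi\ii u}\zeta}{2|\zeta|}\ \text{ if }|\zeta|\ge\tfrac18,
\qquad F_2=1\ \text{ if }|\zeta|\le\tfrac18,
\qquad F_2=0\ \text{ if }|\zeta|\ge\tfrac14 .
$$
Thus $F_1$ is a rotation, and $F_2$ calls for a reset when $\zeta$ is near
its center.

Linear combinations of exponentials of linear forms are dense in
$C^5([-1,1]^4)$, because each monomial is a limit of their difference
quotients with respect to the coefficients. Choose a close approximation
$$
\widehat F=\sum_{k=1}^{N-4}\mathbf c_k\exp l_k(\zeta,b,u)
$$
of $F$, with real linear forms $l_k$ and
$\mathbf c_k\in\mathbb C\times\mathbb R$. The accuracy needed below
depends only on $F$ and $\mu_0$. Let $\Lambda=2+\max_k\max|l_k|$.

Denote the last three entries of $Z_i$ by $\mathrm{Re}\,\zeta_i$,
$\mathrm{Im}\,\zeta_i$, $b_i$. For $k\le N-4$ choose the $a_{kj}$ so that
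the sum in (\ref{reck}) at $n=iN+k$ is $l_k(\zeta_{i-1},b_{i-1},z_{iN})$.
Let the last three sums be the components of
$e^\Lambda\sum_{k\le N-4}\mathbf c_kz_{iN+k}$. All the delays involved lie
between $1$ and $N-1$.

For $k\le N-2$ let $p_k$ be strictly increasing. For $k\le N-4$ put
$p_k(z)=\Lambda+\ln z$ on $[e^{-2\Lambda},\frac12]$. For $k=N-3,N-2$ put
$p_k(z)=z$ on $[-\frac34,\frac34]$. Let $p_{N-1}$ increase strictly on
$[-1,\frac14]$ and satisfy
$$
p_{N-1}(z)=z\ \text{ on }[-\tfrac14,\tfrac14],\qquad
p_{N-1}\le\tfrac12\ \text{ on }[\tfrac14,\tfrac12],\qquad
p_{N-1}\le0\ \text{ on }[\tfrac12,\tfrac34].
$$
These conditions allow the values $\pm p_k(\pm1)$ to be as large as
required.

\emph{Every solution stays near a circle.} If $\widehat F$ is close to $F$
and $\mu_1$ is small, then (\ref{rec0}), (\ref{reck}) give
\begin{equation}\label{near}
|\zeta_i-F_1(\zeta_{i-1},b_{i-1},u)|<\tfrac1{10},\qquad
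|p_{N-1}(b_i)-F_2(\zeta_{i-1},b_{i-1},u)|<\tfrac1{10}.
\end{equation}
By (\ref{latch}), no $b_i$ lies in $[\frac12,\frac34]$. If $b_i<\frac12$,
then $p_{N-1}(b_i)\le\frac12$, so the value of $F_2$ in (\ref{near}) is
not $1$. Then the value of $F_1$ there has modulus $\frac12$, and
$|\zeta_i|>\frac14$. So, whether $b_i<\frac12$ or $b_i>\frac34$, we have
$F_2=0$ and $|F_1|=\frac12$ at $(\zeta_i,b_i,u)$. As this is true for
every $i$, (\ref{near}) and (\ref{latch}) give
$$
b_i=p_{N-1}(b_i),\qquad |b_i|<\tfrac1{10},\qquad
\bigl||\zeta_i|-\tfrac12\bigr|<\tfrac1{10},\qquad i\in\mathbb Z .
$$

\emph{Reduction to Lemma~\ref{L3}.} All $z_n$ now lie in
$[-\frac34,\frac34]$. Compose each $z$-argument of $S_j$ with a fixed
smooth map $\mathbb R\to[-1,1]$ which is the identity on this interval.
Then $S_j$ is defined for all values of these arguments. Introduce the
coordinates $\xi_i=(\theta_i,y_i)$, where
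$$
\theta_i=\frac{\arg\zeta_i}{2\pi},\qquad
y_i=\bigl(|\zeta_i|-\tfrac12,\ b_i,\ \kappa z_{iN},\dots,
\kappa z_{iN+N-4}\bigr).
$$
Equations (\ref{rec0}), (\ref{reck}) are solved successively by
exponential and linear formulas. They become
$$
(\theta_i-\theta_{i-1}-u,\ y_i)=Q(\xi_{i-1},u,\mathbf e_i).
$$
Here $\mathbf e_i$ is the vector (\ref{err}). The map $Q$ does not depend
on the $S_j$, and it is smooth for $\xi\in X$, $u\in J$ and small
$\mathbf e$.

If $\widehat F$ were equal to $F$, the first three components of
$Q(\cdot,\cdot,0)$ would vanish. The others contain the factor $\kappa$.
So, choosing first $\widehat F$ and then $\kappa>0$, we get
$\|Q(\cdot,\cdot,0)\|\le\mu_0/4$. Put $Q_1=Q(\xi_{i-1},u,S_1)$ and
$$
Q_j=Q(\xi_{i-1},u,S_1+\dots+S_j)-Q(\xi_{i-1},u,S_1+\dots+S_{j-1}),
\qquad j\ge2 .
$$
Then $\|Q_1\|\le\mu_0/4+c'\mu_1$ and $\|Q_j\|\le c'\mu_12^{-j}$, where $c'$
does not depend on $j$ or on the small number $\mu_1$. So Lemma~\ref{L3}
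applies when $\mu_1$ is small enough. \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem~\ref{T2}:}
Now $\gamma>2$. We build the step response $h(t)=\int_0^tw$ from three
parts. The first makes $\sigma$ parallel to the ramp in a window around
the middle of each period, and it accounts for almost all of
$\rho_\varepsilon$. The second is a slow negative feedback. The third is
very small, but inside the window it decides where a pulse ends, and it
imposes the recurrence of Lemma~\ref{L4}.

The data of Lemma~\ref{L4} are fixed. Small parameters $\ell$, $\delta$,
$\alpha$ will be chosen in this order. Constants in $O(\delta)$ and
$O(\delta^2)$ depend only on $N$. Those in the other $O$-terms may depend
on everything chosen before $\alpha$, and $o(1)$ refers to $\alpha\to0$.
All estimates are uniform in $u\in J$ and in the solution considered.

\medskip\noindent
\emph{Step 1. Auxiliary functions.}
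Choose $0<\ell<\frac1{20}$ with $4/(1-10\ell)<\gamma^2$. By smoothing a
trapezoidal wave we find a smooth even $1$-periodic function $g$ with
$\int_0^1g'^2\,dt<\gamma^2$, which is nondecreasing on $[0,\frac12]$,
vanishes there exactly on $[0,4\ell]$, and satisfies
$$
g(t)+g(\tfrac12+3\ell-t)=1,\qquad 3\ell\le t\le\tfrac12 .
$$
The functions
$$
G(t)=\int_0^tg(s)\,ds,\qquad H(t)=\int_0^t\bigl(1-g(\tfrac12+s)\bigr)ds
$$
are odd and nondecreasing. We have $G(1)=\frac12-3\ell$, $G=0$ on
$[-4\ell,4\ell]$, and $H=0$ on $[-\ell,\ell]$. On $[0,\frac12]$ the
derivative $H'(t)$ equals $g(t+3\ell)$ for $t\le\frac12-3\ell$ and $1$
afterwards. So $H'(t)\ge g(t+\ell)$ there, and
\begin{equation}\label{margin}
H(t)-G(t+\ell)\ge H_0:=H(2\ell)>0,\qquad 2\ell\le t\le\tfrac12 .
\end{equation}

Let $\delta<\ell/7$ be small. Put $c_0=0$, $\lambda_0=\delta$, and
$$
c_k=-3\delta+10\cdot2^k\delta^2,\qquad \lambda_k=\delta^2,\qquad
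I_k=[c_k-\delta^2,\,c_k+2\delta^2],\qquad1\le k\le N-1 .
$$
We call the intervals $I_k$ \emph{slots}. They lie between
$I_-=[-2\ell,-4\delta]$ and $I_+=[-\delta,2\ell]$.

For $1\le k,j\le N-1$ let $l=l(k,j)$ be the residue of $k-j$ modulo $N$.
Prescribe
$$
\phi_j(r)=3|a_{kj}|+a_{kj}\,\frac{c_k-c_l-r}{\lambda_l}
\qquad\text{for } |r-c_k+c_l|\le\lambda_k+\lambda_l .
$$
For fixed $j$ these intervals are disjoint. Indeed, the one with $l=0$
lies in $(-5\delta,-\delta)$. The others lie within $O(\delta^2)$ of zero,
and the numbers $2^k-2^l$, $k\ne l$, are distinct. Extend $\phi_j$
smoothly so that $0\le\phi_j\le M/N$ and $\phi_j=0$ outside
$(-5\delta,\delta)$. Next prescribe
$$
\phi_0(c_k+\lambda_kz)=-p_k(z)-\sum_{j=1}^{N-1}
\Bigl(3|a_{kj}|-a_{kj}\frac{\lambda_k}{\lambda_{l(k,j)}}z\Bigr),
\qquad|z|\le1 .
$$
The sum lies in $[0,M]$. So $\phi_0(c_k-\delta^2)>M+2$ and
$\phi_0(c_k+\delta^2)<-M-2$. Extend $\phi_0$ smoothly to $[-2\ell,2\ell]$
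so that
\begin{itemize}
\item $\phi_0\ge1$ on $I_-$, and $\phi_0(-7\delta)=\phi_0(-5\delta)=1$;
\item $\phi_0\ge M+2$ on $[-4\delta,-\delta]$ outside the slots;
\item $\phi_0\ge0$ on $I_+$, and $\phi_0=0$ on $[-\delta/2,2\ell]$.
\end{itemize}
Finally, take a smooth $\Gamma\ge0$ which equals $M+2+\max|\phi_0|$ on
$[-\delta/2,3\delta^2]$ and vanishes outside $(-\delta,4\delta^2)$.

\medskip\noindent
\emph{Step 2. The linear part.}
Put $K=K_0+G(1)$, $\eta=\alpha^{2/3}$ and $\varepsilon=\alpha/2$. Let the
weights $\beta_j$ be proportional to $e^{-\alpha j}$ for
$0\le j\le\alpha^{-2}$, be zero for larger $j$, and have sum $1$. Define
$$
h_1(t)=\int_0^t\beta_{\lfloor s\rfloor}\,g(s)\,ds,\qquad
h_2(t)=-K(1-e^{-\alpha t})+K\alpha\chi(t).
$$
Here $\chi$ is a fixed smooth function with $\chi(0)=0$, $\chi'(0)=1$,
$\chi(\frac12+t)=-t/2$ for $|t|\le2\ell$, and $\chi=0$ on
$[\frac34,\infty)$. Let $h_3$ be a fixed smooth function with compact
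support in $(0,\infty)$ such that, for $|t|\le2\ell$ and $|r|\le4\ell$,
$$
\begin{aligned}
h_3(\tfrac12+t)&=\phi_0(t), & h_3(j+\tfrac12+t)&=0\quad(j\ge1),\\
h_3(1+r)&=-\phi_1(r)-\Gamma(r),\qquad & h_3(j+r)&=-\phi_j(r)\quad(j\ge2),
\end{aligned}
$$
where $\phi_j=0$ for $j\ge N$.

The function $h_1+h_2+\eta h_3$ is smooth and equals $-K_0+Ke^{-\alpha t}$
for large $t$. By Lemma~\ref{L2} there is a function
$$
h=h_1+h_2+\eta h_3+\Delta,\qquad
|\Delta^{(r)}(t)|\le\alpha^2e^{-t}\quad(0\le r\le5),
$$
with $h(0)=h'(0)=0$, such that $h+K_0$ is a finite combination of
$e^{-\alpha t},e^{-t},e^{-2t},\dots$. So $w=h'$ has a diagonal realization
with $CB=0$, $CA^{-1}B=K_0$ and $A+\varepsilon I$ Hurwitz.

Since $\beta_0/\alpha\to1$, we have
$$
\rho_\varepsilon(h_1')^2=\frac1\alpha\sum_j\beta_j^2
\int_0^1e^{\alpha(j+t)}g'(t)^2\,dt\ \longrightarrow\
\int_0^1g'^2\,dt<\gamma^2 .
$$
Also $\rho_\varepsilon(h_2'+\Delta')=O(\alpha^{1/2})$ and
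$\rho_\varepsilon(\eta h_3')=O(\alpha^{1/6})$. Lemma~\ref{L1} now gives (i)
for small $\alpha$.

The part $h_1'$ of $w$ contributes at most $G(1)<\frac12$ to
$\mathrm{Re}\,W(\ii\omega)$. The part $-K\alpha e^{-\alpha t}$ contributes
a negative amount, and the rest has $L^1$ norm $o(1)$. This gives (ii).

For a prescribed power stage put $W_c=-W/W_p$. This function is stable,
it is proper because $CB=0$, and $W_c(0)=K_0/V_s$. The series connection
of (\ref{stage}) with a minimal realization of $W_c$ has the same $w$, and
its matrix $A+\varepsilon I$ is Hurwitz for small $\alpha$. The proof uses
no other property of the realization.

It remains to prove (iii). We use the references
$$
\psi=\sigma_1+\frac{1+K_0}2+Km,\qquad
m=\frac\delta N\bigl(u-3(N-1)\bigr),\qquad u\in J .
$$
Here $-3\delta<m<0$, so (\ref{ref}) holds. Since $\psi$ is a nonconstant
affine function of $u$, it suffices to exclude periodic solutions for a
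set of $u$ of positive measure.

\medskip\noindent
\emph{Step 3. Equations for the pulse widths.}
Suppose that $x(t)$ is a periodic solution. Then $f$ has the same period.
Either $f$ and $x$ are constant, or the period is an integer, because $f$
jumps upwards only at integers. In both cases $t_n=\tau_n-\frac12$ is a
periodic sequence, which we extend to $n\in\mathbb Z$.

While the $n$th pulse lasts, the excess of $\sigma$ over the ramp at the
time $n+\frac12+t$ is
$$
E_n(t)=\psi-\sigma_1-\tfrac12-t+h(\tfrac12+t)
+\sum_{j\ge1}\bigl[h(j+\tfrac12+t)-h(j+t-t_{n-j})\bigr].
$$
So $t_n$ is the first point of $[-\frac12,\frac12]$ where $E_n\le0$, or
$t_n=\frac12$ if there is none. Introduce the slow variable
$$
v_n=m-\tfrac12+e^{-\alpha/2}
-\sum_{j\ge1}\bigl[e^{-\alpha(j-t_{n-j})}-e^{-\alpha(j+1/2)}\bigr].
$$
It is periodic. The sum lies in $[0,e^{-\alpha/2}]$, so $|v_n|\le1$. A
direct calculation gives
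\begin{equation}\label{slow}
v_{n+1}=e^{-\alpha}v_n-\alpha(t_n-m)+\alpha^2r_1(t_n,m).
\end{equation}
Here $r_1$, like $r_2$ below, is a smooth function which is bounded, with
each of its derivatives, uniformly in $\alpha$.

Substitute $h$ into $E_n$ and use
$h_1(j+\frac12+t)-h_1(j)=\beta_jG(\frac12+t)$. We get
\begin{equation}\label{E}
\begin{aligned}
E_n(t)={}&K\bigl[e^{-\alpha t}v_n-(\tfrac12-m)(1-e^{-\alpha t})\bigr]
+K\alpha\bigl[\chi(\tfrac12+t)-\chi(1+t-t_{n-1})\bigr]\\
&-H(t)+\Sigma_n(t)+\eta\Phi_n(t)+d_n(t),
\end{aligned}
\end{equation}
where $\eta\Phi_n=O(\eta)$ and $d_n=O(\alpha^2)$ are the contributions of
$\eta h_3$ and $\Delta$, and
$$
\Sigma_n(t)=\sum_{j\ge1}\bigl[h_1(j)-h_1(j+t-t_{n-j})\bigr].
$$
The $j$th term of $\Sigma_n$ equals $G(t_{n-j}-t)$ multiplied by
$\beta_{j-1}$ if $t\le t_{n-j}$, and by $\beta_j$ otherwise. With
$t^*=\max|t_n|$ this gives
\begin{equation}\label{Sig}
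-G\bigl(\max\{t^*+t,0\}\bigr)\le\Sigma_n(t)\le
G\bigl(\max\{t^*-t,0\}\bigr).
\end{equation}

\medskip\noindent
\emph{Step 4. All pulses end in the window $|t|<2\ell$.}
Suppose that $t^*\ge2\ell$. By (\ref{E}),
$$
E_n=Kv_n-H+\Sigma_n+o(1).
$$
If $Kv_n\ge G(t^*+\ell)+H_0/3$, then $E_n>0$ on $[-\frac12,\ell]$ by
(\ref{Sig}). So $t_n>\ell$, and $v_{n+1}<v_n$ by (\ref{slow}). Likewise,
if $Kv_n\le-G(t^*+\ell)-H_0/3$, then $E_n(-\ell)<0$, $t_n<-\ell$ and
$v_{n+1}>v_n$.

Apply this at the indices just before a maximum and a minimum of $v_n$.
Since $v_{n+1}-v_n=O(\alpha)$, we find from (\ref{margin}) that
$$
K|v_n|\le G(t^*+\ell)+H_0/2\le H(t^*)-H_0/2\qquad\text{for all }n .
$$
Now (\ref{Sig}) shows that $E_n>0$ on $[-\frac12,-t^*]$ and $E_n(t^*)<0$.
So $|t_n|<t^*$ for all $n$, which is impossible.

Thus $t^*<2\ell$, and $t_n$ is the first zero of $E_n$. For $|t|\le2\ell$
we have $\Sigma_n=0$, and (\ref{E}) becomes
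\begin{equation}\label{Ew}
E_n(t)=K\bigl[e^{-\alpha t}v_n-\alpha(1-m)t+\alpha^2r_2(t,m)\bigr]
-H(t)+\eta\Phi_n(t)+d_n(t),
\end{equation}
$$
\Phi_n(t)=\phi_0(t)+\Gamma(t-t_{n-1})+\sum_{j=1}^{N-1}\phi_j(t-t_{n-j}).
$$
In particular, $E_n=Kv_n-H+\eta\Phi_n+O(\alpha)$ and $\Phi_n\ge\phi_0$.
Note that $\alpha=o(\eta)$.

\medskip\noindent
\emph{Step 5. The pulses visit $I_+,I_1,\dots,I_{N-1}$ cyclically.}
Put $\iota_n=k$ if $t_n\in I_k$, and $\iota_n=0$ if $t_n$ is in no slot.
We need three facts.

\smallskip
(a) \emph{Each $t_n$ lies in $I_-$, in $I_+$ or in a slot. In the last
case $\iota_n>\iota_{n-1}$.}

At one of the points $-7\delta$, $-5\delta$ the term with $\Gamma$
vanishes, so $\Phi_n\le M+1$ there. If $t_n\notin I_-$, then $E_n>0$ at
that point. Hence $E_n>0$ at all points of $[-4\delta,-\delta]$ where
$\Phi_n\ge M+2$. These include the points outside the slots and, by the
choice of $\Gamma$, the slots $I_k$ with $k\le\iota_{n-1}$.

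\smallskip
(b) \emph{If $Kv_n\le\eta$ and $k=\iota_{n-1}+1\le N-1$, then $t_n\in I_-$
or $|t_n-c_k|\le\delta^2$.}

By (a), applied to $t_{n-1}$, the term with $\Gamma$ vanishes on $I_k$. So
$\Phi_n<-2$ and $E_n<0$ at $c_k+\delta^2$. Now apply (a) to $t_n$.

\smallskip
(c) \emph{If $t_{n-1},\dots,t_{n-N+1}$ lie in slots, then $\Phi_n=\phi_0$
on $I_+$.}

Indeed, all the differences $t-t_{n-j}$ then exceed $\delta$.

\smallskip
We claim that $v_n=O(\alpha)$. Let $M_1$ be a large constant independent
of $\alpha$. Suppose that $v_n>M_1\alpha$ for $N$ consecutive indices. For
these indices $E_n>0$ on $I_-$ and on $[-\delta,\delta/2]$. By (a), the
$N$ values $t_n$ cannot all lie in slots. So one of them exceeds
$\delta/2$, and all exceed $-3\delta$. Summing over these indices, we get
$$
\sum(t_n-m)\ge\delta/2-\delta u\ge\delta/4 .
$$

Suppose instead that $v_n<-M_1\alpha$ for $2N$ consecutive indices, and
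let $n$ be one of the last $N$. If $t_n\in I_+$, then (a) and (b) force
$\iota_{n-j}=N-j$ for $j=1,\dots,N-1$. By (c), $E_n(-\delta/2)<0$. So at
most one of these $N$ values $t_n$ lies in $I_+$, and it is less than
$-\delta/2$. Summing over them, we get
$$
\sum(t_n-m)\le-\delta/2-\delta u+O(\delta^2)\le-\delta/8 .
$$

By (\ref{slow}),
$$
v_n-v_{n-N}=-\alpha\sum_{j=1}^N(t_{n-j}-m+v_{n-j})+O(\alpha^2).
$$
So the first situation cannot immediately precede a maximum of $v_n$, and
the second cannot immediately precede a minimum. Since
$v_{n+1}-v_n=O(\alpha)$, the claim follows.

Consequently $E_n>0$ on $I_-$, and (b) applies for all $n$. After a shift
of the index, $\iota_n\equiv n\pmod N$, and $t_n\in I_+$ for $n\equiv0$.

\medskip\noindent
\emph{Step 6. For $n\equiv0$ we have $|t_n|<\delta/2$.}
Put $y_n=v_n/\alpha=O(1)$. In this step $n\equiv0$, and $\alpha$ is so
small that the terms $O(\alpha)$ are at most $\delta^2$. From (\ref{slow}),
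\begin{equation}\label{cycle}
y_{n+N}=y_n-t_n+\delta u+O(\delta^2).
\end{equation}
On $I_+$ the function $\eta\phi_0-H$ is nonnegative for $t\le\ell$ and
nonpositive for $t\ge-\delta/2$. So $E_n(t_n)=0$, (\ref{Ew}) and (c) give
\begin{equation}\label{sat}
\begin{aligned}
y_n&\le(1-m)t_n+\delta^2&&\text{if }t_n\le\ell,\\
y_n&\ge(1-m)t_n-\delta^2&&\text{if }t_n\ge-\delta/2 .
\end{aligned}
\end{equation}

Let $y_{n+N}$ be the largest of the numbers $y_{iN}$. Then (\ref{cycle})
gives $t_n\le\delta u+O(\delta^2)$, and (\ref{cycle}), (\ref{sat}) yield
$y_{n+N}\le\delta u-mt_n+O(\delta^2)\le\delta u+O(\delta^2)$.
If $y_{n+N}$ is the smallest of them, then $t_n\ge\delta u-O(\delta^2)$.
Since $m<0$, we get in the same way $y_{n+N}\ge\delta u-O(\delta^2)$.

Hence $y_n=\delta u+O(\delta^2)$ for all $n\equiv0$. The first inequality
(\ref{sat}) now excludes $t_n\le-\delta/2$, and the second excludes
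$t_n\ge\delta/2$.

\medskip\noindent
\emph{Step 7. Reduction to Lemma~\ref{L4}.}
For $n\equiv k$, $0\le k\le N-1$, write $t_n=c_k+\lambda_kz_n$. By (b) and
Step~6, the periodic sequence $z_n$ lies in $[-1,1]$.

For a given block $Z_i$, let $O^*(\nu)$ stand for a series
$\sum_{j\ge1}S_j(Z_i,\dots,Z_{i-j},u)$ whose terms are smooth functions,
independent of $i$ and of the solution, with $\|S_j\|=O(\nu)2^{-j}$.
The bounds for $\Delta$ show that $d_n(t_n)=O^*(\alpha^2)$ when $n$ belongs
to block $i$ or $i-1$.

Let $n\equiv0$. By Step~6, both $\Phi_n$ and $H$ vanish at $t_n$, so
(\ref{Ew}) can be solved for $y_n$:
$$
y_n=e^{\alpha t_n}\Bigl[(1-m)t_n-\alpha r_2(t_n,m)
-\frac{d_n(t_n)}{K\alpha}\Bigr]=(1-m)t_n+O^*(\alpha).
$$
Iterating (\ref{slow}), we obtain
\begin{equation}\label{yk}
y_{n+k}=(1-m)t_n-\sum_{j=0}^{k-1}(t_{n+j}-m)+O^*(\alpha),
\qquad 1\le k\le N ,
\end{equation}
where $O^*$ refers to the block containing $n+k$. We now have two
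expressions for $y_{n+N}$. Equate them and divide by $\delta$:
$$
z_{n+N}=u+m(z_{n+N}-z_n)-\delta\sum_{k=1}^{N-1}(10\cdot2^k+z_{n+k})
+O^*(\alpha).
$$
This is (\ref{rec0}). The two middle terms depend only on $u$ and on two
adjacent blocks, and their norm is $O(\delta)$. We take $\delta$ so small
that this norm is at most $\mu_1/4$.

Let $n\equiv k$, $1\le k\le N-1$. The definitions of Step~1 give
$$
\Phi_n(c_k+\lambda_kz)=\sum_{j=1}^{N-1}a_{kj}z_{n-j}-p_k(z),
\qquad|z|\le1 .
$$
By (\ref{yk}), $v_n=O^*(\alpha)$. So the equation $E_n(t_n)/\eta=0$ is
(\ref{reck}) with $e_n=O^*(\alpha/\eta)=O^*(\alpha^{1/3})$. Thus, for
small $\alpha$, the errors have the form (\ref{err}) with
$\|S_j\|\le\mu_12^{-j}$.

Finally, let $k=N-1$ and $z_n>\frac14$. The pulse has not ended at
$z=\frac14$, so $E_n$ is positive there, while it vanishes at $z=z_n$.
Hence $p_{N-1}(z_n)>p_{N-1}(\frac14)-o(1)\ge\frac18$, which is
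(\ref{latch}).

So every periodic solution of the converter produces a periodic solution
of (\ref{rec0})--(\ref{latch}), with the same maps $S_j$. By
Lemma~\ref{L4} there is none for a set of $u$ of positive measure. This
proves (iii). \hfill$\square$

\section{Conclusion}

Whenever $CB<\sigma_*/T$, the best constant in the LMI test (\ref{ref}),
(\ref{lmi}) for a $T$-periodic mode is $2\sigma_*/T-CB$. For $CB=0$, any
larger constant admits converters without periodic solutions of any
period, for a set of references of positive measure. Neither a negative DC
feedback of prescribed gain nor global stability of the averaged model
prevents this. The examples use linear parts of unrestricted order. The
best constant for a fixed order is not determined here.

\end{document}
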